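# Self-correcting input-output models: A topological obstruction and a sharp sensor count for generic nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output-feedback designs for nonlinear systems often replace the state by a window of past inputs and outputs. The plant determines the dynamics of this extended state only on the windows that it can produce, whereas simulations and stability certificates also involve other windows. We ask whether there is a time-invariant $C^1$ model that reproduces the plant exactly and, for every input, drives every window exponentially towards the producible ones. We call such a model self-correcting. We consider smooth plants with $n$ states, $m\ge1$ inputs and $p$ outputs whose state maps embed a compact convex set into its interior. If $p\le m+1$, there is a nonempty open set of uniformly observable plants with no self-correcting model of any window length. The cause is a linking of their equilibria. If $p\ge m+2$, an open and dense set of plants has smooth self-correcting models with window length $8n$ and any prescribed rate. Moreover, every uniformly observable plant of this class has such a model once one auxiliary scalar signal is added to the window, or two if $p=1$.

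**Keywords:** Input-output data; Extended state; NARX models; Uniform observability; Spurious dynamics.

## 1. Introduction

When the state of a plant cannot be measured, a window of recent inputs and outputs is its most common substitute. For linear systems, this substitution is well understood. The window is a non-minimal state, but the model can be chosen such that all additional modes lie at zero (cf. Goodwin and Sin, 1984). The effect of non-minimality on data-driven design is analyzed by Alsalti et al. (2025).

For nonlinear systems, predicting the next output from a window leads to NARX models (Leontaritis and Billings, 1985). Their existence follows from uniform observability. This property is generic for systems without inputs (Takens, 1981; Sauer et al., 1991). More generally, it is generic whenever there are more outputs than inputs, both in continuous time (Gauthier and Kupka, 1996) and in discrete time (Ammar and Vivalda, 2005; Ammar et al., 2008). Window-based models underlie several data-driven controller designs (Korda and Mezić, 2018; Dai et al., 2023). Recently, Strässer et al. (2026) combined them with bilinear Koopman surrogates and obtained closed-loop guarantees from input-output data.

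Their work raises a question about the extended-state system itself. Their Proposition 3.1 defines it by inverting the observability map. For windows of length $L$, this fixes the dynamics on a set of dimension $n+mL$. Their error bound (Assumption 4.2) and their region of attraction (Theorem 4.7), however, concern sets of dimension $(m+p)L$. Whenever $pL>n$, the dynamics must therefore be continued to windows that the plant cannot produce. Any learned predictor makes this choice implicitly, and a bad choice creates instabilities or steady states that the plant does not have.

For systems without inputs, the local side of this issue is familiar. Delay models have spurious Lyapunov exponents (Dechert and Gençay, 1996), and whether the reconstructed set attracts its neighbors depends on the continuation (Lu et al., 2018). Berry and Das (2023) bound the smallest achievable excess in the top exponent, and Oishi et al. (2026) design reservoir computers that promote transverse stability. Manjunath et al. (2021) obtain a global attractor that contains the reconstructed set but may be larger. We know of no result that decides whether spurious dynamics can be removed globally from a finite-window model.

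In this paper, we study this question for smooth plants with $m\geq1$ inputs and $p$ outputs whose state maps embed a compact convex set into its interior. Uniform observability turns out to be insufficient. For $p\le m+1$, there is an open set of uniformly observable plants for which every exact time-invariant $C^1$ model has a spurious equilibrium or a spurious real mode of at least one (Theorem 3.3). Neither a longer window nor a richer dictionary helps. Conversely, if $p\ge3$ and one output is not needed for uniform observability, all spurious dynamics can be made to decay globally at any prescribed rate (Theorem 4.3). Hence, the exact threshold for generic existence is $p\ge m+2$ (Corollary 4.4), which is one sensor more than in the generic observability theorem. These are existence results, and the construction uses the plant equations.

Several ideas are borrowed. The obstruction is a relative of the parity interlacing property (Youla et al., 1974). The local part of the construction is a moving horizon estimator with discounting (Moraal and Grizzle, 1995; Knüfer and Müller, 2018). The global part is in the spirit of composing funnels (Burridge et al., 1999), uniting local and global controllers (Prieur, 2001), and adding a state to evade a topological obstruction (Coron and Praly, 1991).

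Section 2 formulates the problem. Section 3 establishes the obstruction, and Section 4 constructs self-correcting models. Section 5 discusses a scalar example, and Section 6 concludes.

## 2. Problem setting and background

We define self-correcting models in Section 2.1 and collect the required facts on observability in Section 2.2.

### 2.1 Problem setting

The plant is
$$x_{k+1}=f(x_k,u_k),\qquad y_k=h(x_k,u_k)\tag{2.1}$$
with $x_k\in\mathbb X\subset\mathbb R^n$, $u_k\in\mathbb U\subset\mathbb R^m$ and $y_k\in\mathbb R^p$. The sets $\mathbb X$ and $\mathbb U$ are compact convex neighborhoods of the origin. Smooth maps are $C^\infty$ and defined on the whole ambient space. An *embedding* of $\mathbb X$ is a map that is injective on $\mathbb X$ and has an injective Jacobian there. We write $\partial$ for Jacobians and $e_i$ for unit vectors.

**Assumption 2.1 (Plant class).** The maps $f,h$ are smooth, and $f(\cdot,u)$ is an embedding of $\mathbb X$ into $\operatorname{int}\mathbb X$ for every $u\in\mathbb U$.

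This holds, for instance, if (2.1) is obtained by sampling a smooth vector field that points strictly into $\mathbb X$. Let $\mathcal S$ be the set of these plants with the $C^1(\mathbb X\times\mathbb U)$ topology. For an initial state $x$ and an input sequence $\mathbf u$, let $f^L(x,\mathbf u)$ be the state after $L$ steps and let $\mathcal O_L(x,\mathbf u)=(y_0,\dots,y_{L-1})$.

**Definition 2.2 (Uniform observability).** A system is *$L$-observable* if there is $\alpha>0$ such that
$$\|\mathcal O_L(x,\mathbf u)-\mathcal O_L(x',\mathbf u)\|\ge\alpha\|x-x'\|\qquad\text{for all }x,x'\in\mathbb X,\ \mathbf u\in\mathbb U^L.\tag{2.2}$$
It is *observable* if this holds for some $L$.

This is Assumption 3.1 of Strässer et al. (2026). It remains valid when $L$ is increased.

For an $L$-observable plant, we consider extended states of depth $M>L$,
$$\xi_k=(\mathbf u_{k-M:k-1},\mathbf y_{k-M:k-1})\in\mathbb E:=\mathbb U^M\times\mathbb R^{pM}.$$
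A *model* is a $C^1$ map $F:\mathbb E\times\mathbb U\to\mathbb R^p$. Given any $\xi_0\in\mathbb E$ and any inputs in $\mathbb U$, it generates a solution through
$$y_k=F(\xi_k,u_k),\qquad k\ge0.\tag{2.3}$$
Shorter windows are included, since $F$ may ignore its oldest arguments. Koopman predictors with a $C^1$ dictionary are also included, provided that the window is lifted anew at each step.

The *defect* of a window $\xi=(\mathbf u,\mathbf y)$ is
$$d(\xi)=\min_{x\in\mathbb X}\|\mathbf y-\mathcal O_M(x,\mathbf u)\|.$$
We call $\xi$ *consistent* if $d(\xi)=0$.

**Definition 2.3 (Self-correcting model).** A model is *exact* if every plant trajectory of length $M+1$ satisfies (2.3). It is *self-correcting with rate* $\rho\in(0,1)$ if it is exact and there is $c>0$ such that
$$d(\xi_k)\le c\rho^k d(\xi_0)\tag{2.4}$$
for all $k\geq0$, all $\xi_0\in\mathbb E$ and all input sequences.

This definition requires no stability of the plant, which may be multistable or chaotic.

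### 2.2 Observability background

Consider a smooth family of maps on $\mathbb X$ whose parameter ranges over a compact set. The maps satisfy a common lower bound of the form (2.2) if and only if each of them is an embedding. In that case, such a bound also holds on a neighborhood of $\mathbb X$ and for nearby parameters. On $\mathbb X$, it persists under small $C^1$ perturbations of the family. These standard facts follow by passing to a convergent subsequence of violating pairs, and we refer to them as *openness*.

**Proposition 2.4 (Generic observability).** If $p>m\ge0$, the $4n$-observable plants are open and dense in $\mathcal S$.

This is a version of the theorem of Ammar and Vivalda (2005) and Ammar et al. (2008). Since they work on compact manifolds, Appendix A gives a proof for our setting.

## 3. Spurious dynamics of input-output models

In this section, we show that spurious dynamics can be unavoidable. Section 3.1 relates the steady states of a model to its linearization, and Section 3.2 derives the obstruction.

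### 3.1 Spurious equilibria and spurious modes

Let $F$ be an exact model of an observable plant. Its constant solutions are the zeros of
$$E(u,y)=y-F\big((u,\dots,u,y,\dots,y),u\big).$$
By exactness, $E$ vanishes on the set $\Gamma=\{(u,h(x,u)) : f(x,u)=x\}$ of true steady states. Any other zero is a *spurious equilibrium*.

At an equilibrium $(x,u)$ of the plant, let
$$A=\partial_xf,\qquad B=\partial_uf,\qquad C=\partial_xh,\qquad D=\partial_uh.$$
Let $\mathcal A\in\mathbb R^{pM\times pM}$ be the block companion matrix obtained by linearizing (2.3) with the input held fixed. The matrix $O=\operatorname{col}(C,CA,\dots,CA^{M-1})$ is injective, and exactness gives $\mathcal AO=OA$. Thus, $\mathcal A$ induces a map $\mathcal A_{\rm s}$ on $\mathbb R^{pM}/\operatorname{im}O$. Its eigenvalues are the *spurious modes* at this equilibrium.

**Proposition 3.1.** A self-correcting model with rate $\rho$ has no spurious equilibrium, and all its spurious modes have modulus at most $\rho$.

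*Proof.* A constant solution $(u,y)$ has constant defect, which is zero by (2.4). Hence, some $x\in\mathbb X$ produces the output $y$ for $M>L$ steps under the constant input $u$. Then $x$ and $f(x,u)$ produce the same $L$ outputs. Thus, $f(x,u)=x$ and $(u,y)\in\Gamma$.

Next, perturb the outputs of an equilibrium window by $t\zeta$. The equilibrium lies in $\operatorname{int}\mathbb X$ and $\mathcal O_M(\cdot,\mathbf u)$ is an embedding. Therefore,
$$d(\xi_k)=|t|\operatorname{dist}(\mathcal A^k\zeta,\operatorname{im}O)+o(t)$$
for each fixed $k$. Letting $t\to0$ in (2.4) gives $\|\mathcal A_{\rm s}^k\|\le c\rho^k$ in the quotient norm. ∎

The next result splits $\partial E$ into two factors, one of which does not depend on the model.

**Proposition 3.2 (Factorization).** Let $F$ be exact. At an equilibrium of the plant, let $H\in\mathbb R^{n\times p}$ be such that $A-HC$ is Schur stable, and define the linear map
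$$K(\tilde u,\tilde y)=\tilde y-D\tilde u-C(I-A+HC)^{-1}\big(B\tilde u+H(\tilde y-D\tilde u)\big).\tag{3.1}$$
Then there is a polynomial $p\times p$ matrix $W(\tau)$ with
$$\partial E=W(1)K,\qquad W(0)=I,\qquad\det W(\tau)=\det(I-\tau\mathcal A_{\rm s})\det\big(I-\tau(A-HC)\big).\tag{3.2}$$
For fixed $H$, the matrix $W$ depends continuously on the equilibrium.

*Proof.* Let
$$P(\tau)=I-\sum_{i=1}^M\tau^i\frac{\partial F}{\partial y_{k-i}},\qquad Q(\tau)=\sum_{i=0}^M\tau^i\frac{\partial F}{\partial u_{k-i}}.$$
Then $\partial E(\tilde u,\tilde y)=P(1)\tilde y-Q(1)\tilde u$. The companion structure gives
$$\det P(\tau)=\det(I-\tau\mathcal A)=\det(I-\tau A)\det(I-\tau\mathcal A_{\rm s}).$$

Differentiating the exactness identity shows that all trajectories of the linearized plant solve the linearized model. For the free responses, this means that the power series
$$R(\tau)=P(\tau)C(I-\tau A)^{-1}$$
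is a polynomial of degree less than $M$. For the impulse responses, it means that $Q=PD+\tau RB$.

Define
$$W=P+\tau RH=P\big(I+\tau C(I-\tau A)^{-1}H\big).$$
This matrix depends continuously on the equilibrium and satisfies $W(0)=I$. The last factor has determinant $\det(I-\tau(A-HC))/\det(I-\tau A)$, which proves the determinant formula.

Finally, put $\tilde x=(I-A+HC)^{-1}(B\tilde u+H(\tilde y-D\tilde u))$ and $\iota=K(\tilde u,\tilde y)=\tilde y-D\tilde u-C\tilde x$. Then $(I-A)\tilde x-B\tilde u=H\iota$. At $\tau=1$, we have $PC=R(I-A)$ and therefore
$$P\tilde y-Q\tilde u=P\iota+R\big((I-A)\tilde x-B\tilde u\big)=W\iota.\qquad∎$$

If no spurious mode lies in $[1,\infty)$, then $W(\tau)$ is invertible for all $\tau\in[0,1]$. The freedom in choosing the model thus changes $\partial E$ only by a factor that can be deformed to the identity.

### 3.2 Linked equilibria

We now state the first main result.

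**Theorem 3.3 (Unavoidable spurious dynamics).** Let $n\ge1$ and $1\le p\le m+1$. There is a nonempty open set of observable plants in $\mathcal S$ for which every exact model, of every depth, has a spurious equilibrium or a spurious mode in $[1,\infty)$. In particular, these plants have no self-correcting model.

*Proof.* After rescaling, $\mathbb X$ contains $[-5,5]^n$ and $\mathbb U$ contains the ball of radius $2$.

*Step 1: A reference plant.* The reference plant uses only the first $p-1$ inputs, which we denote by $u\in\mathbb R^{p-1}$. Choose the following smooth functions:

- an increasing diffeomorphism $\sigma:\mathbb R\to(-5,5)$ with $|\sigma(t)|\le|t|$ that is the identity on $[-4,4]$;
- a function $\beta$ that equals $1$ near $0$ and vanishes on $[1/2,\infty)$.

Put $\gamma(t,u)=(t-2)^2+\|u\|^2-1$ and
$$\begin{aligned}f^0(x,u)&=\Big(\sigma(x_1)\big[1-\varepsilon\gamma(\sigma(x_1),u)\big],\ \kappa x_2,\ \dots,\ \kappa x_n\Big),\\ h^0(x,u)&=(x_1-2)e_1+\beta(x_1)\,(2,u).\end{aligned}$$
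For small $\varepsilon\in(0,1/6)$ and $\kappa\in(0,1)$, this plant belongs to $\mathcal S$.

By Proposition 2.4, applied with $p-1$ inputs, each of its neighborhoods contains observable plants, and these form an open set. It thus suffices to prove the claim for all observable plants close to $(f^0,h^0)$. From now on, the remaining inputs are held at zero.

*Step 2: The steady states.* Let $\mathbb B$ be the closed unit ball of $\mathbb R^{p-1}\times\mathbb R$, with points $b=(u,t)$ and boundary $\mathbb S$. The equilibria of $f^0$ form two sets:

- the sheet $x=0$, on which $A$ is Schur stable and $h^0=(0,u)$;
- the sphere $x=(2+t)e_1$, $(u,t)\in\mathbb S$, on which $h^0=te_1$.

The map $(x,u)\mapsto x-f^0(x,u)$ is a submersion along both sets. Hence, the equilibria of a nearby plant consist of a $C^1$-close sheet and a $C^1$-close sphere. Its steady states are
$$\Gamma=\{(u,y):y=\varphi(u)\}\ \cup\ j(\mathbb S).$$
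Here, $\varphi$ is $C^1$-close to $u\mapsto(0,u)$, and $j$ is $C^1$-close to the injective linear map $j_0(u,t)=(u,te_1)$.

We extend $j-j_0$ radially with a fixed cutoff. This makes $j$ an embedding of $\mathbb B$ that is $C^1$-close to $j_0$. The composition of $y-\varphi(u)$ with $j$ is $C^1$-close to the isomorphism $(u,t)\mapsto(t,-u)$. It therefore has exactly one zero $b_0$, which is interior and nondegenerate. Thus,
$$j^{-1}(\Gamma)=\mathbb S\cup\{b_0\}.\tag{3.3}$$

*Step 3: The factor $K$ on the sphere.* Take $H=e_1e_1^\top\in\mathbb R^{n\times p}$. For the reference plant at $b=(u,t)\in\mathbb S$, we have $x_1=2+t\in[1,3]$ and
$$A=\operatorname{diag}(1-2\varepsilon x_1t,\kappa,\dots,\kappa),\quad B=-2\varepsilon x_1e_1u^\top,\quad C=e_1e_1^\top,\quad D=0.$$
Hence, $A-HC$ is Schur stable, and (3.1) gives
$$K_b\,j_0(b)=\Big(t-\frac{t-2\varepsilon x_1\|u\|^2}{1+2\varepsilon x_1t}\Big)e_1=\frac{2\varepsilon x_1}{1+2\varepsilon x_1t}\,e_1.$$
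For all sufficiently close plants, $A-HC$ is therefore Schur stable on the sphere, and
$$e_1^\top K_b\,\partial j(b)\,b>0\qquad\text{for all }b\in\mathbb S.\tag{3.4}$$
The neighborhood of $(f^0,h^0)$ is now fixed. It does not depend on any model.

*Step 4: A degree count.* Suppose that an exact model has no spurious equilibrium and no spurious mode in $[1,\infty)$. By (3.3), the zeros of $E\circ j:\mathbb B\to\mathbb R^p$ are $\mathbb S\cup\{b_0\}$.

At $j(b_0)$, we apply Proposition 3.2 with $H=0$. Then $K$ is the Jacobian of $y-\varphi(u)$, and $W(1)$ is invertible. So $b_0$ is a nondegenerate zero of $E\circ j$. Consequently, the Brouwer degree of $E\circ j$ on $\theta\mathbb B$ is $\pm1$ for all $\theta<1$ close to $1$.

On the other hand, as $\theta\uparrow1$,
$$\frac{E(j(\theta b))}{\theta-1}\ \longrightarrow\ W_b(1)\,K_b\,\partial j(b)\,b$$
uniformly in $b\in\mathbb S$. By (3.2) and (3.4), the maps $b\mapsto W_b(\tau)K_b\partial j(b)b$ have no zero for $\tau\in[0,1]$. At $\tau=0$, their values lie in an open half-space that excludes the origin. Thus, for $\theta$ close to $1$, the restriction of $E\circ j$ to $\theta\mathbb S$ is homotopic to a constant in $\mathbb R^p\setminus\{0\}$. The degree is therefore $0$, a contradiction.

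The last claim follows from Proposition 3.1. ∎

Geometrically, the two $(p-1)$-dimensional families of steady states are linked in $\mathbb R^{2p-1}$. The sheet passes once through a ball bounded by the sphere. A longer window cannot undo this link, because the constant windows form the same space for every depth.

**Remark 3.4.** The argument relies on time invariance. With a clock, one can estimate a state in $\mathbb X$ every $L$ steps and simulate the plant in between. The first complete block of outputs is then consistent, and all later blocks continue it exactly.

## 4. Construction of self-correcting models

We now show that one redundant output removes every obstruction if $p\ge3$. Section 4.1 deforms the plant into a trivial system, and Section 4.2 corrects small defects along this deformation. In Section 4.3, the redundant output stores the current position along the deformation. Section 4.4 draws consequences for simulation and control.

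Throughout Sections 4.1–4.3, we write $y=(z,w)\in\mathbb R^{p-1}\times\mathbb R$ and $h=(\bar h,h_p)$.

### 4.1 Deformation through observable systems

**Proposition 4.1.** Let $(f,h)\in\mathcal S$ and $p\ge3$, and let $(f,\bar h)$ be $L$-observable with $L\ge4n$. There is a smooth family of systems $(g_s,\eta_s)$, $s\in\mathbb R$, with $m$ inputs and $p-1$ outputs, such that:

1. each $(g_s,\eta_s)$ is $L$-observable, and $g_s(\mathbb X\times\mathbb U)\subset\operatorname{int}\mathbb X$;
2. $(g_s,\eta_s)=(f,\bar h)$ for $s\le0$;
3. $g_s(x,u)=Nx$ and $\eta_s(x,u)=x_1e_1$ for $s\ge1$, where $N^n=0$.

*Proof.* We concatenate three paths. Every smooth piece is reparametrized to be constant near its ends.

The first path is $(f(x,tu),\bar h(x,tu))$ with $t$ decreasing from $1$ to $0$. It satisfies property 1 because $t\mathbb U\subseteq\mathbb U$. It ends at a system $(f_*,h_*)$ that does not depend on the input.

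For the last path, let
$$N_tx=a\,(x_2,\dots,x_n,tx_1),\qquad|t|\le1,$$
where $a>0$ is so small that $N_t\mathbb X\subset\operatorname{int}\mathbb X$. Under $N_t$, the first coordinate successively takes the values $x_1,ax_2,\dots,a^{n-1}x_n$. With the output $x_1e_1$, property 1 thus holds for all $t$. Choose $t_0=\pm1$ such that $\det N_{t_0}$ and $\det\partial f_*(0)$ have the same sign. The last path runs from $N_{t_0}$ to $N=N_0$.

It remains to connect $f_*$ to $N_{t_0}$. Among embeddings $\mathbb X\to\mathbb R^n$, we first translate $f_*$ to $f_*-f_*(0)$. We then pass to $\partial f_*(0)$ through the maps $(f_*(tx)-f_*(0))/t$, and finally move to $N_{t_0}$ through invertible matrices. To keep all images in $\operatorname{int}\mathbb X$, we multiply this path by a small constant $\lambda>0$. Its ends $\lambda f_*$ and $\lambda N_{t_0}$ are joined to $f_*$ and $N_{t_0}$ by scaling. Along the resulting path, we interpolate linearly between the outputs $h_*$ and $x_1e_1$.

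Now regard the path parameter as an input in $[-1,1]$. This defines a plant satisfying Assumption 2.1 with one input and $p-1\ge2$ outputs. By Proposition 2.4, an arbitrarily small perturbation makes it $4n$-observable. In particular, the perturbed system is $L$-observable for each constant value of the parameter. By openness, straight segments of systems with property 1 connect the perturbed ends to the original ones. ∎

The inputs are switched off before genericity is used. This is why two observing outputs suffice for any $m$.

### 4.2 Local correction

We treat $v=(u,s)$ as the input of the system $(g,\eta)$ and denote its observability map of order $L$ by $\mathcal O(x,\mathbf v)$. For $\varepsilon\in(0,1)$, define the compact set
$$\mathbb V=\{\mathbf v\in(\mathbb U\times[0,1])^L:\ |s_{i+1}-s_i|\le2\varepsilon\text{ for all }i\}.$$
For sequences with constant $s$, the map $\mathcal O(\cdot,\mathbf v)$ is an embedding. By openness, we can fix $\varepsilon$ and a compact convex neighborhood $\mathbb X'$ of $\mathbb X$ such that:

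- $g_s(\mathbb X'\times\mathbb U)\subseteq\mathbb X$ for all $s$;
- $\mathcal O(\cdot,\mathbf v)$ satisfies the lower bound in (2.2) on $\mathbb X'$, with a common $\alpha>0$, for all $\mathbf v$ in a bounded open neighborhood $\mathbb V'$ of $\mathbb V$.

For $\rho\in(0,1)$, we introduce the discounted defect
$$J(\mathbf v,\mathbf z)=\min_{x\in\mathbb X}\|\mathbf z-\mathcal O(x,\mathbf v)\|_\rho,\qquad\|\mathbf z\|_\rho^2=\sum_{i=0}^{L-1}\rho^{2(L-1-i)}\|z_i\|^2.$$

**Proposition 4.2.** There are $\delta>0$ and a smooth, compactly supported map $\hat x(\mathbf v,\mathbf z)$ such that the following holds whenever $\mathbf v\in\mathbb V$ and $J(\mathbf v,\mathbf z)\le\delta$.

1. The point $\hat x$ is the unique minimizer of $\|\mathbf z-\mathcal O(\cdot,\mathbf v)\|_\rho$ on $\mathbb X'$.
2. Append any $v\in\mathbb U\times[0,1]$ and the prediction $z=\eta(g^L(\hat x,\mathbf v),v)$ to the window, and drop the oldest entries. Then the new window satisfies $J(\mathbf v^+,\mathbf z^+)\le\rho J(\mathbf v,\mathbf z)$.

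*Proof.* Consider the open set where $\mathbf v\in\mathbb V'$ and $J<2\delta$, and let $x^*\in\mathbb X$ attain $J$. By (2.2), every minimizer on $\mathbb X'$ lies in the ball of radius $4\delta/(\alpha\rho^{L-1})$ around $x^*$. For small $\delta$, this ball lies in $\operatorname{int}\mathbb X'$, and the residual on it is $O(\delta)$, uniformly in $(\mathbf v,\mathbf z)$. On this ball, the Hessian of the squared cost is thus at least
$$\big(2\alpha^2\rho^{2(L-1)}-O(\delta)\big)I\succ0.$$
Hence, the minimizer is unique, and it is smooth by the implicit function theorem. Multiplying it by a cutoff that equals one on the compact set $\{\mathbf v\in\mathbb V,\ J\le\delta\}$ gives $\hat x$.

For the second claim, we use $g(\hat x,v_0)\in\mathbb X$ as a candidate for the new window. Its newest residual is zero. Its other residuals are residuals of $\hat x$, with weights reduced by the factor $\rho$. The cost of $\hat x$ is at most $J(\mathbf v,\mathbf z)$, which proves the claim. ∎

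### 4.3 Global correction

This leads to the second main result.

**Theorem 4.3 (One redundant output suffices).** Let $(f,h)\in\mathcal S$ and $p\ge3$. Suppose that the plant is $L$-observable from its first $p-1$ outputs, where $L\ge4n$. Then, for every $\rho\in(0,1)$, there is a smooth, bounded and globally Lipschitz model of depth $2L$ that is self-correcting with rate $\rho$.

*Proof.* We may assume $\rho\le1/2$.

*Step 1: An auxiliary recursion.* Choose a smooth, compactly supported function $\chi(\mathbf v,\mathbf z)\in[0,1]$ such that, for $\mathbf v\in\mathbb V$,
$$\chi=1\ \text{ if }J\le\delta/2,\qquad\chi=0\ \text{ if }J\ge\delta.$$
Choose a smooth Lipschitz function $\omega:\mathbb R\to[0,1]$ with
$$\max\{0,s-2\varepsilon\}\le\omega(s)\le\max\{0,s-\varepsilon\}\qquad\text{for }s\in[0,1].$$
Let $J_k,\chi_k,\hat x_k$ denote the values at $(\mathbf v_{k-L:k-1},\mathbf z_{k-L:k-1})$. For $k\ge0$, consider
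$$\begin{aligned}s_k&=\chi_k\,\omega(s_{k-1})+(1-\chi_k)\big(1-\omega(1-s_{k-1})\big),\\ z_k&=\eta\big(g^L(\hat x_k,\mathbf v_{k-L:k-1}),v_k\big),\qquad v_k=(u_k,s_k).\end{aligned}\tag{4.1}$$
Thus, $s$ moves towards the plant while the window is nearly consistent, and towards the trivial system while it is far from consistent.

*Step 2: Every solution returns to the plant.* Let the initial window be arbitrary and put $\ell=\lceil1/\varepsilon\rceil$. We have $s_k\in[0,1]$ for $k\ge0$ and $|s_k-s_{k-1}|\le2\varepsilon$ for $k\ge1$. Hence, $\mathbf v_{k-L:k-1}\in\mathbb V$ for $k\ge L$.

We claim that $J_{k_0}\le\delta$ for some $k_0\in[L,3L+\ell]$. Otherwise, $\chi_k=0$ on this interval, so that $s_k\ge\min\{1,s_{k-1}+\varepsilon\}$ there. It follows that $s_k=1$ for $L+\ell\le k\le3L+\ell$. Since $N^L=0$, we obtain $z_k=0$ for $2L+\ell\le k\le3L+\ell$, whatever the value of $\hat x_k$. The window at time $3L+\ell$ is then the response of $(g_1,\eta_1)$ to $x=0$. So $J_{3L+\ell}=0$, a contradiction.

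By Proposition 4.2 and induction, $J_{k+1}\le\rho J_k$ for all $k\ge k_0$. This holds regardless of the direction in which $s$ moves. In particular, $J_k\le\delta/2$ and $\chi_k=1$ for $k>k_0$, so that $s_k=0$ for $k\ge k_0+\ell$. With $T=4L+2\ell$, every solution therefore satisfies
$$s_{k-L}=0\quad\text{and}\quad J_k\le\rho^{k-T}J_T\qquad\text{for all }k\ge T.\tag{4.2}$$

*Step 3: Storing $s$ in the redundant output.* Define the predictor
$$G(\mathbf u,\mathbf z,u)=h\big(f^L(\hat x((\mathbf u,0),\mathbf z),\mathbf u),u\big),$$
where $(\mathbf u,0)$ is the input sequence with $s\equiv0$. By Proposition 4.2, $G$ returns the true output along every plant trajectory. For an arbitrary sequence $y_i=(z_i,w_i)$, we decode
$$s_i=w_i-G_p(\mathbf u_{i-L:i-1},\mathbf z_{i-L:i-1},u_i),\tag{4.3}$$
where $G_p$ is the last component of $G$.

A window $\xi_k$ of depth $2L$ determines $s_{k-L},\dots,s_{k-1}$ through (4.3). We compute $s_k$ and $z_k$ from (4.1) and set
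$$F(\xi_k,u_k)=\big(z_k,\ s_k+G_p(\mathbf u_{k-L:k-1},\mathbf z_{k-L:k-1},u_k)\big).$$
The value of $s_k$ that is decoded at later times is the one used here. Hence, every solution of $F$ yields a solution of (4.1).

The model $F$ is smooth. It is bounded and globally Lipschitz because $\hat x$ and $\chi$ have compact support, $\omega$ is bounded and Lipschitz, and $(g_s,\eta_s)$ is constant for $s\le0$ and for $s\ge1$. On a consistent window, the decoded values vanish, $J_k=0$, $s_k=0$, and $F$ coincides with $G$. So $F$ is exact.

*Step 4: The estimate.* Fix $k\ge T$ and let $x^*\in\mathbb X$ attain $J_k$. Let $y^*=(z^*,w^*)$ be the response of the plant from $x_{k-L}=x^*$ under the same inputs. By (4.2), both $y$ and $y^*$ obey the Lipschitz recursion
$$y_i=G(\mathbf u_{i-L:i-1},\mathbf z_{i-L:i-1},u_i),\qquad i\ge k.$$
Their initial $z$-windows differ by at most $\rho^{1-L}J_k$. Running this recursion for $2L$ steps gives a constant $c_1$, independent of the solution, with
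$$d(\xi_{k+2L})\le c_1J_k\le c_1\rho^{k-T}J_T\le c_1\rho^{k-T}d(\xi_T).$$
The last inequality holds because $s_{T-L}=\dots=s_{T-1}=0$ and all weights are at most one.

Finally, compare $\xi_k$ with a nearest consistent window having the same inputs. Since $F$ is exact and Lipschitz, this gives $d(\xi_{k+1})\le\Lambda d(\xi_k)$ for all $k\ge0$ and some constant $\Lambda$. This bound covers the first $T+2L$ steps, and (2.4) follows. ∎

The depth in Theorem 4.3 does not depend on the rate, although the constant $c$ in (2.4) does. Combining the theorem with the obstruction determines the number of sensors.

**Corollary 4.4 (Sharp sensor count).** Let $n,m\ge1$. The observable plants that have a self-correcting model contain an open and dense subset of $\mathcal S$ if and only if
$$p\ge m+2.$$
In this case, the subset can be chosen such that each of its plants has smooth self-correcting models of depth $8n$ with every rate $\rho\in(0,1)$.

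*Proof.* If $p\ge m+2$, then $p\ge3$ and $p-1>m$. By Proposition 2.4, the plants for which $(f,\bar h)$ is $4n$-observable are open and dense, and Theorem 4.3 applies to them. If $p\le m+1$, Theorem 3.3 excludes density. ∎

The redundant output need not be a physical sensor.

**Corollary 4.5 (Auxiliary signals).** Let $(f,h)\in\mathcal S$ be observable, with any number of inputs. Append one identically zero output if $p\ge2$, and two if $p=1$. The resulting plant has smooth self-correcting models with every rate $\rho\in(0,1)$.

*Proof.* The resulting plant has at least three outputs and remains observable without the last one. Apply Theorem 4.3. ∎

For $2\le p\le m+1$, the number of auxiliary signals needed in the worst case is therefore exactly one, independently of $n$.

### 4.4 Consequences for simulation and control

Estimate (2.4) concerns one window at a time. The following corollary turns it into statements about entire trajectories and about closed loops.

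**Corollary 4.6.** Let $F$ be a self-correcting model with rate $\rho$ of an observable plant in $\mathcal S$.

1. There is $\rho_0>0$, depending only on $f$, $\mathbb X$ and $\mathbb U$, with the following property. If $\rho\le\rho_0$, then for every solution $y$ of the model there is a plant trajectory $y^*$, defined from some time on and driven by the same input, with $\|y_k-y_k^*\|=O(\rho^k)$.
2. Let $f(0,0)=0$ and $h(0,0)=0$, and let $F$ and the feedback $\mu:\mathbb E\to\mathbb U$ be globally Lipschitz. Suppose that the plant under $u_k=\mu(\xi_k)$ satisfies $\|\xi_k\|\le c_0\lambda^k\|\xi_0\|$, with $\lambda\in(0,1)$, for all consistent $\xi_0$. Then the model under the same feedback is exponentially stable on all of $\mathbb E$.

*Proof.* For the first claim, let $x_k\in\mathbb X$ attain $d(\xi_{k+M})$. Both $x_{k+1}$ and $f(x_k,u_k)$ explain $\mathbf y_{k+1:k+L}$ up to $O(\rho^k)$. By (2.2),
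$$\|x_{k+1}-f(x_k,u_k)\|\le c'\rho^k$$
for some $c'$. Fix a compact neighborhood $\mathbb K\subset\operatorname{int}\mathbb X$ of $f(\mathbb X\times\mathbb U)$. It contains $x_k$ for large $k$.

The inverse function theorem and compactness give constants $r,\Lambda>0$ with the following property. For $x\in\mathbb K$ and $u\in\mathbb U$, every point at distance $t\le r$ from $f(x,u)$ has a preimage under $f(\cdot,u)$ in $\mathbb X$ within distance $\Lambda t$ of $x$. Put $\rho_0=1/(2\Lambda)$. Choose $k_0$ such that $x_k\in\mathbb K$ and $2c'\rho^k\le r$ for $k\ge k_0$.

For $k_1>k_0$, start from $\tilde x_{k_1}=x_{k_1}$ and take these preimages successively. Backward induction gives
$$\|\tilde x_k-x_k\|\le\Lambda\big(2\Lambda c'\rho^{k+1}+c'\rho^k\big)\le2\Lambda c'\rho^k,\qquad k_0\le k<k_1.$$
Any limit point of $\tilde x_{k_0}$ as $k_1\to\infty$ generates a plant trajectory that satisfies this bound for all $k\ge k_0$. Since $\|y_k-h(x_k,u_k)\|\le d(\xi_{k+M})$, the claim follows.

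For the second claim, let $\Phi$ be the closed-loop map of the model and let $\Lambda_\Phi$ be its Lipschitz constant. Choose $q$ with $c_0\lambda^q\le1/2$. Comparing $\xi$ with a consistent window at distance $d(\xi)$ yields
$$\|\Phi^q(\xi)\|\le\tfrac12\|\xi\|+\big(\tfrac12+\Lambda_\Phi^q\big)d(\xi).$$
Taking $x=0$ in the definition of $d$ shows that $d(\xi_0)$ is bounded by a constant times $\|\xi_0\|$. Iterating the displayed inequality and using (2.4) gives exponential decay at multiples of $q$. The intermediate times follow from $\Phi(0)=0$ and Lipschitz continuity. ∎

Under the hypotheses of the second claim, demanding stability on all windows excludes no controller that stabilizes the plant. This statement concerns the nonlinear extended-state system. It does not address the conservatism of a subsequent bilinear approximation.

## 5. Example

For one output, the obstruction can be checked by hand. Consider the bistable plant
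$$x_{k+1}=x_k+\tfrac1{20}\big(u_k-x_k(x_k-1)(x_k-3)\big),\qquad y_k=\tfrac13x_k(2x_k-5)$$
on $\mathbb X=[-1,4]$ and $\mathbb U=[-\tfrac12,\tfrac12]$. We have $\partial_xf\ge1/20$, and both end points are mapped into the interior. So Assumption 2.1 holds.

The divided difference of $h$ at $x,x'$ is $\frac23(x+x'-\frac52)$. It vanishes only for pairs $x,x'=\frac54\pm t$, and for these pairs
$$f(x,u)+f(x',u)-\tfrac52=\tfrac1{20}\Big(2u+\tfrac{35}{32}+\tfrac{t^2}2\Big)>0.$$
Hence, the divided differences of $y_0$ and $y_1$ have no common zero, including on the diagonal $x=x'$. By compactness, the plant is $2$-observable.

For $u=0$, the stable equilibria $x=0$ and $x=3$ have outputs $0$ and $1$. The unstable equilibrium $x=1$ lies between them, but its output is $-1$.

Now take any model, of any depth, for which $y\equiv0$ and $y\equiv1$ are exponentially stable solutions under $u=0$. At both points, $\partial_yE=\det(I-\mathcal A)>0$. By the intermediate value theorem, $E(0,\cdot)$ has a further zero in $(0,1)$. The model thus predicts a constant output that the plant cannot sustain.

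This argument does not use exactness. It applies equally to a learned model whose two stable steady states are merely close to $0$ and $1$. By Corollary 4.5, two auxiliary signals remove the obstruction.

## 6. Conclusion

We asked whether the extended-state dynamics of a uniformly observable plant can be continued to all windows without creating persistent spurious behavior. For plants satisfying Assumption 2.1 with $m\ge1$ inputs, and for time-invariant $C^1$ models, this is generically possible exactly when $p\ge m+2$. Below this threshold, linked equilibria can defeat every window length. One auxiliary signal repairs every observable plant of the class with at least two outputs.

We have not decided whether one auxiliary signal also suffices for $p=1$, or whether two outputs suffice generically for $m=0$. It also remains open whether the obstruction extends to merely continuous models for all $p\le m+1$, and how self-correction can be enforced when learning from data.

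## Appendix A. Generic observability

We prove Proposition 2.4. Openness was noted in Section 2.2, so only density remains.

Polynomials are $C^1$-dense, and Assumption 2.1 is an open condition. We may therefore work in the space $\mathcal P$ of polynomial pairs $(f,h)$ of a fixed large degree. We take the degree so large that values and Jacobians at any $8n$ distinct points can be prescribed independently.

We use the following dimension count. Suppose that a configuration of points and vectors ranges over a semialgebraic set of dimension at most $N_1$. Suppose that each configuration imposes at least $N_2$ independent affine equations on $(f,h)$, with coefficients that are polynomial in the configuration. If the *excess* $N_2-N_1$ is positive, the pairs admitting such a configuration lie in a semialgebraic subset of $\mathcal P$ of positive codimension.

Only finitely many patterns of coincidences between points occur below. It thus suffices to find a configuration with positive excess whenever $(f,h)\in\mathcal P\cap\mathcal S$ and some $\mathcal O_{4n}(\cdot,\mathbf u)$ is not an embedding.

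*Injectivity.* Let $x_0\ne x_0'$ produce the same $4n$ outputs under the same inputs. By Assumption 2.1, $x_k\ne x_k'$ for all $k$. Form the graph whose nodes are the distinct points among $(x_k,u_k)$ and $(x_k',u_k)$, $0\le k<4n$, and which joins these two points for each $k$.

Let the graph have $V$ nodes and $V-r$ components. Each component has at least two nodes. So there are at most $r$ components, and $V\le2r$. All nodes of a component share their input. The distinct states and the inputs therefore have at most $nV+mr$ degrees of freedom.

Equality of the outputs imposes $pr$ equations on $h$. Each node whose successor state belongs to the configuration imposes $n$ equations on $f$, and there are at least $V-2$ such nodes. The excess is at least $(p-m)r-2n$, which is positive if $r>2n$.

If $r\le2n$, then $V\le4n$. Time $0$ contributes two nodes, so there is a time $k\in[1,4n-1]$ that contributes no new node. Repeat the count with the graph formed by the times $0,\dots,k-1$, whose parameter is some $r'\ge1$. All successor states now belong to the configuration, and the excess is at least $(p-m)r'>0$.

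*Injectivity of the Jacobian.* Suppose that a trajectory carries vectors with $\|v_0\|=1$ and
$$v_{i+1}=\partial_xf(x_i,u_i)v_i,\qquad\partial_xh(x_i,u_i)v_i=0,\qquad0\le i<4n.$$
By Assumption 2.1, all $v_i$ are nonzero. Call a time $i$ *dependent* if $v_i$ lies in the span of the earlier vectors attached to the same node $(x_i,u_i)$. Let $k\ge1$ be the first dependent time, or let $k=2n$ if no time below $2n$ is dependent.

The times $0,\dots,k-1$ involve $V\le k$ distinct nodes. Their states, inputs and vectors have at most $(n+m)V+nk-1$ degrees of freedom. The vectors at each node are linearly independent, so the conditions on $\partial_xh$ give $pk$ independent equations.

If no time below $2n$ is dependent, the dynamics impose at least $n(V-1)$ equations on the values of $f$ and $n(k-1)$ equations on its derivatives. The excess is at least
$$pk-mV-2n+1\ \ge\ k-2n+1\ =\ 1.$$

Otherwise, the node at time $k$ has occurred before, and $v_k$ is described by at most $k$ further coefficients. The dynamics then impose $nV+nk$ equations. The excess is at least
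$$pk-mV-k+1\ \ge\ 1.$$

In all cases the excess is positive, which proves density. ∎
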